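# Multilevel Quadrature for the Model Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model evidence is the integral of a likelihood against a prior. We determine the cost of computing it when there are $N$ observations and each log-likelihood term comes from a solver that charges $h^{-\gamma}$ for accuracy $h$. The posterior may be multimodal or singular. For $C^r$ models with $d$ parameters and learning coefficient $\lambda$, under moment and concentration conditions, the optimal cost of a fixed relative accuracy is, up to logarithms,
$$N^{1+\gamma/2}+N^{\gamma}+N^{\lambda(d+\gamma r)/(d+2\lambda r)}.$$
A multilevel estimator attains this cost, and no adaptive randomised algorithm improves on it. When $r\ge d/2$, the whole integral costs a bounded multiple of one approximate evaluation of the integrand. With exact likelihoods this is a bounded number of passes through the data, whereas methods that always evaluate the full likelihood need polynomially many passes in the worst case.

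## 1 INTRODUCTION

This paper studies the computation of the model evidence, or marginal likelihood, for expensive models and large datasets. Bayesian model comparison rests on this integral, and a growing dataset makes it harder in three ways. The log-likelihood has more terms. Each term must be computed more accurately, because solver errors accumulate. Finally, the integrand concentrates on a shrinking set whose location and shape are unknown.

Compartment models in pharmacokinetics show all three difficulties. Each subject has their own covariates and doses, so each term requires its own solution of a differential equation. A candidate model with a redundant compartment is not identifiable, and its posterior concentrates near a singular set where the Laplace approximation fails (Watanabe, 2009).

Multilevel methods are a natural tool here. Li et al. (2023) introduced multilevel Bayesian quadrature (MLBQ), which fits surrogates to the differences between successive approximations of an integrand. In Experiment 5 of their supplement, they report trying to compute the evidence with datasets of different sizes as the levels. The results were unconvincing, and they left the problem open.

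The direct construction faces a basic obstacle. In a Gaussian location model, the likelihoods of $n$ and $2n$ observations peak about one posterior standard deviation apart, for every $n$. Their difference therefore does not become relatively small, however they are rescaled.

We show that levels nevertheless give large gains, and we determine how large. The main idea is to separate the *shape* of the high-likelihood region from its *position*. The shape is described by the root mean square of a log-likelihood ratio, which $O(\log^2N)$ observations determine up to a constant factor at every relevant scale. Only the position needs large datasets, and it can be refined with few evaluations per level. This leads to (i) an estimator with levels in both the dataset and the solver, and (ii) matching lower bounds, which also show what is lost by omitting either kind of level.

## 2 BACKGROUND

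We first describe the problem and then the closest earlier work.

**Model Evidence.** Let $\Pi$ be a known prior on $\Omega=[0,1]^d$, and let $Y_1,\dots,Y_N$ be independent with distribution $P$. Given a log-likelihood $\ell(\theta,y)$, write $\ell_i(\theta)=\ell(\theta,Y_i)$ and $\Lambda_I=\sum_{i\in I}\ell_i$. We omit $I$ when it is $\{1,\dots,N\}$. The evidence is
$$Z=\Pi[e^{\Lambda}]=\int_\Omega e^{\Lambda(\theta)}\,\Pi(d\theta).$$

An algorithm sees the model and the data only through *queries*. The query $(i,\theta,h)$, with tolerance $h\in(0,1]$, costs $h^{-\gamma}$ and returns $\ell^h_i(\theta)=\ell^h(\theta,Y_i)$. Here $\gamma\ge0$, and the solver $\ell^h$ is a measurable function satisfying
$$|\ell^h(\theta,y)-\ell(\theta,y)|\le hH(y)\tag{1}$$
for an envelope $H$. The case $\gamma=0$ covers exact evaluations at unit cost. An estimator is *$\varepsilon$-accurate* if $|\hat Z-Z|\le\varepsilon Z$ with probability at least $9/10$ over the data and its own randomness.

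**Multilevel Methods.** Multilevel Monte Carlo (MLMC) estimates the terms of a telescoping sum separately (Heinrich, 2001; Giles, 2015), and multi-index Monte Carlo allows several kinds of level (Haji-Ali et al., 2016). Del Moral et al. (2017) and Latz et al. (2018) use solver levels to compute normalising constants for a fixed dataset. Ishikawa and Goda (2021) use MLMC to integrate out latent variables attached to individual observations.

**Large Datasets.** Chopin (2002) passes through the posteriors of growing datasets, and Gunawan et al. (2020) estimate the evidence by subsampling with control variates. Johndrow et al. (2020) prove limitations of subsampling Markov chains. Campbell (2024) shows, under an alignment condition, that optimally weighted subsets of polylogarithmic size approximate posteriors that need not be Gaussian. That result concerns the size of the subset, and does not give the cost of the evidence.

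**Complexity of Normalising Constants.** The closest results are those of Holzmüller and Bach (2025). For a general log-density with $C^r$ norm of order $N$, they show that bounded error in $\log Z$ takes of order $N^{d/r}$ evaluations. Applied directly here, this gives cost $N^{1+\gamma+d/r}$. Their class has no sum structure and no statistical assumptions. Ge et al. (2020) give a multilevel algorithm and lower bounds for log-concave densities.

## 3 METHODOLOGY

The estimator takes as input a smoothness $r>0$, an exponent $\lambda>0$ and a constant $B\ge1$, whose roles are given in Section 4. Put
$$s=r/d,\qquad \tau=N^{-1/2},\qquad \beta=\max\{1+\gamma/2,\gamma\},\qquad G=(N^{\lambda}\varepsilon^{-2})^{1/(1+2s\lambda)}.$$
Throughout, $c$ and $C$ denote positive constants depending only on $(d,r,\lambda,\gamma,B)$. The tuning constants $A_0,\dots,A_5$ are sufficiently large integers of the same kind, chosen in that order.

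Both of our telescoping sums use the sample sizes $n_{k,m}=4^{m-k}(1+\min\{k,m-k\})^2$ for $0\le k\le m$. They satisfy
$$\sum_{k=0}^m\frac{4^{-k}}{n_{k,m}}\le4^{1-m},\qquad \sum_{k=0}^m n_{k,m}2^{\gamma k}\le C\,2^{m\max\{2,\gamma\}},\tag{2}$$
with an extra factor $(m+1)^3$ in the second bound if $\gamma=2$.

The first sum estimates a log-likelihood at one point. For $|I|=n$ and $\zeta\in(0,1]$, let $q=\lceil\log_4n\rceil$ and $h_k=\zeta n^{-1/2}2^{-k}$. Define
$$\hat\Lambda_I^\zeta(\theta)=\sum_{i\in I}\ell_i^{h_0}(\theta)+\sum_{k=1}^q\frac{n}{n_{k,q}}\sum_{i\in I_k}\big(\ell_i^{h_k}(\theta)-\ell_i^{h_{k-1}}(\theta)\big),$$
where $I_k$ is a fresh list of $n_{k,q}$ independent uniform draws from $I$.

**Proposition 1.** *Given the data and $\theta$,*
$$\mathbb E\big(\hat\Lambda_I^\zeta(\theta)-\Lambda_I(\theta)\big)^2\le 37\,\zeta^2\,n^{-1}\sum_{i\in I}H(Y_i)^2 .$$
*The cost is at most $C\zeta^{-\gamma}n^\beta$, with an extra factor $\log^3(2n)$ if $\gamma=2$.*

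The proof is in Appendix A.1. One evaluation of the integrand to within a constant factor thus costs of order $N^\beta$. The full estimator has four steps.

**Step 1: Pilot Surrogates.** Let $b=\lceil A_0\log N\rceil$ and $\bar H=10B\sqrt b$. Split the first $b^2$ observations into $b$ blocks of size $b$, and define
$$D(\theta,\theta')=\min_{\text{blocks }I}\Big(\frac1b\sum_{i\in I}\big(\ell_i(\theta)-\ell_i(\theta')\big)^2\Big)^{1/2}.$$
Let $D_u$ be the same quantity computed with solver tolerance $\min\{1,u/(2\bar H)\}$.

Divide $\Omega$ into $\lceil G^{1/d}\rceil^d$ equal cubes. On each cube, interpolate each pilot term by a tensor-product Lagrange polynomial of degree $\lceil r\rceil-1$, using queries of tolerance $G^{-s}$. By Taylor's theorem and (1), the resulting surrogates satisfy
$$\sup_\Omega|\tilde\ell_i-\ell_i|\le C_0H(Y_i)G^{-s}$$
whenever $\|\ell_i\|_{C^r}\le H(Y_i)$, where $C_0=C_0(d,r)$. Let $\tilde D$ be $D$ computed from the surrogates, and put $\eta=2C_0\bar HG^{-s}$.

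**Step 2: A Multilevel Rejection Sampler.** For a centre $\theta'$ and a radius $t$, define
$$\tilde E(\theta',t)=\{\theta:\tilde D(\theta,\theta')\le5t+\eta\}.$$
This set is known without further queries. Let $E(\theta',t)$ consist of its points that pass all of the tests
$$D_u(\theta,\theta')\le6u,\qquad u\in\{t,2t,4t,\dots\},\quad u\le\max\{t,\eta\}.$$
To *draw from* $E$, propose from $\Pi(\cdot\mid\tilde E)$ until a proposal is accepted. The tests are run in decreasing order of $u$, and a proposal is rejected at its first failure.

**Step 3: Localisation.** Let $t_l=2B\,2^{-l}$, and let $L$ be the largest index with $t_L\ge A_3\tau$. Start from any $\theta_0\in\Omega$. For $l=1,\dots,L$, put $v=L-l+1$ and proceed as follows.

1. Draw $A_1v$ independent candidates from $E(\theta_{l-1},t_{l-1})$.
2. Take a batch $I$ of $N_l=\lceil A_2v^3t_l^{-2}\rceil$ observations that have not yet been used.
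3. Let $\theta_l$ be a candidate with the largest value of $\hat\Lambda^1_I$.

**Step 4: Integration.** For $0\le j\le L$, write $E_j=E(\theta_L,2^jt_L)$ and $\tilde E_j=\tilde E(\theta_L,2^jt_L)$, and let $E_{-1}=\emptyset$. Compute $R=\hat\Lambda^1(\theta_L)$ and the caps $U_j=R+A_4-4^j/(8B)$.

For one replicate, choose $j$ with probability $p_j\propto2^{-j}$. Run the sampler for $E_j$ until three proposals have been accepted. Let $T$ be the number of proposals and $\theta$ the first accepted point, and set
$$W^k=\frac{\Pi(\tilde E_j)}{p_j}\,\frac{2}{T-1}\,\mathbf 1\{\theta\notin E_{j-1}\}\exp\Big(\min\big\{\hat\Lambda^{2^{-k}}(\theta),\,U_j\big\}\Big).$$
The factor $2/(T-1)$ is Haldane's (1945) unbiased estimator of the acceptance probability. With $W^{-1}=0$ and $m=\lceil\log_2(A_5/\varepsilon)\rceil$, the estimator is
$$\hat Z=\sum_{k=0}^m\frac1{n_{k,m}}\sum_{i=1}^{n_{k,m}}\big(W^k_{(k,i)}-W^{k-1}_{(k,i)}\big),$$
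where the replicates $(k,i)$ are independent. The algorithm stops and returns zero if it would exceed the budget in Theorem 2, or if a proposal set has prior mass zero.

## 4 THEORY

We now bound the cost of this estimator and show that the bound is optimal.

Fix a best-fitting parameter $\theta_*\in\Omega$, which is unknown to the algorithm and need not be unique. Define
$$g_\theta=\ell(\theta_*,\cdot)-\ell(\theta,\cdot),\qquad K(\theta)=P[g_\theta],\qquad\rho(\theta)=\|g_\theta\|_{L^2(P)}.$$
Let $\mathcal B(t)=\{\theta:\rho(\theta)\le t\}$ and $V(t)=\Pi(\mathcal B(t))$. We write $C^r$ for the Hölder space whose derivatives of order $\lceil r\rceil-1$ have exponent $r-\lceil r\rceil+1$. Our assumptions are as follows.

- **A1.** The envelope in (1) satisfies $P[H^2]\le B^2$ and $\|\ell(\cdot,y)\|_{C^r}\le H(y)$.
- **A2.** $B^{-1}\rho(\theta)^2\le K(\theta)\le B\rho(\theta)^2$ for all $\theta$.
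- **A3.** $\|g_\theta\|_{L^4(P)}\le B\rho(\theta)$ for all $\theta$.
- **A4.** $\mathbb E\sup_{\theta\in\mathcal B(t)}\big|N^{-1/2}\sum_{i=1}^N(g_\theta(Y_i)-K(\theta))\big|\le Bt$ for all $t\ge\tau$.
- **A5.** $V(at)\le Ba^{2\lambda}V(t)$ for all $a\ge1$ and $t\ge\tau$.

Assumption A1 concerns only the exact model. Unlike the analysis of MLBQ, it requires no smoothness of the numerical approximations. It implies $\mathcal B(2B)=\Omega$. Assumption A2 is the usual comparison between a Kullback–Leibler divergence and the second moment of the log-likelihood ratio, and A3 is a kurtosis bound. Assumption A4 is the standard condition for a parametric rate of convergence (van der Vaart and Wellner, 1996, Section 3.2).

Assumption A5 is a polynomial form of the prior mass ratio condition of Ghosal et al. (2000). Its exponent $\lambda$ plays the role of Watanabe's learning coefficient, which is $d/2$ in regular models. None of the assumptions requires identifiability or a single mode, and Section 6 verifies all of them for analytic singular models.

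**Theorem 2.** *Suppose that A1–A5 hold. For every prior, every $N\ge C$ and every $\varepsilon\in(0,1/2]$, the estimator $\hat Z$ is $\varepsilon$-accurate with budget*
$$C\Big(N^{1+\gamma/2}\varepsilon^{-2}+(N/\varepsilon)^{\gamma}+G^{1+\gamma s}(\log N)^C\Big).$$
*If $\gamma=2$, the first two terms carry an extra factor $\log^6(N/\varepsilon)$.*

Theorem 2 is proved in Appendix A.2. The pilot estimate follows the small-ball idea of Mendelson (2015), and Steps 2 and 3 resemble elimination algorithms for bandits (Even-Dar et al., 2006). Multiplying each $W^k$ by $\varphi(\theta)$, where $|\varphi|\le1$, estimates $\Pi[\varphi e^\Lambda]$ to within $\varepsilon Z$ by the same proof. Posterior expectations are therefore covered too.

The three terms pay for the fluctuation of the data, the bias of the solver, and the search over parameters. Each is necessary.

**Theorem 3.** *Let $\Pi$ be uniform. There are $B_0,\varepsilon_0,c>0$, depending only on $(d,r,\lambda)$, with the following property. Let $B\ge B_0$ and $N^{-1/(4s)}\le\varepsilon\le\varepsilon_0$. Consider any adaptive randomised algorithm that is $\varepsilon$-accurate on all instances satisfying A1–A5. For each item below, there is such an instance on which, with positive probability, the algorithm*

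1. *queries at least $cG$ distinct parameter values with tolerance below $G^{-s}$;*
2. *makes at least $cN\varepsilon^{-2}/\log(1/\varepsilon)$ queries with tolerance below $N^{-1/2}$;*
3. *makes a query with tolerance below $3\varepsilon/N$.*

*Its worst-case cost is therefore at least a constant multiple of*
$$\frac{N^{1+\gamma/2}\varepsilon^{-2}}{\log(1/\varepsilon)}+(N/\varepsilon)^\gamma+G^{1+\gamma s}.$$

The proof is in Appendix A.3, and all of its instances are well specified. It uses classical bump functions (Novak, 1988) and, for item 1, a reduction to counting cells in the spirit of Ge et al. (2020).

For fixed $\varepsilon$ we have $G\asymp N^\kappa$, where
$$\kappa=\Big(\frac{2r}d+\frac1\lambda\Big)^{-1}.$$
The inequality $\kappa(1+\gamma s)<1+\gamma/2$ rearranges to $\lambda(1-2s)<1+\gamma/2$. The two theorems therefore give the following.

**Corollary 4.** *Fix $\varepsilon\le\varepsilon_0$ and $B\ge B_0$, and let $\Pi$ be uniform. Up to logarithms, the optimal cost is $N^{\beta}+N^{\kappa(1+\gamma s)}$. If $r\ge d/2$ and $\gamma\ne2$, it has exact order $N^\beta$, for every $\lambda$. For $\gamma=0$, a number of queries linear in $N$ suffices if $2r/d+1/\lambda>1$, and does not suffice if $2r/d+1/\lambda<1$.*

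Theorem 3 also applies to restricted methods. An algorithm may use a single tolerance fixed in advance, which must then be below $3\varepsilon/N$. It may also evaluate all $N$ terms whenever it evaluates one. At fixed $\varepsilon$, items 1–3 give these lower bounds.

| Levels allowed | Lower bound on cost | $d=4,\ r=\lambda=2,\ \gamma=1$ |
|---|---|---|
| None | $N^{1+\gamma+\kappa}$ | $N^{8/3}$ |
| Solver only | $N^{1+\gamma}+N^{1+\kappa(1+\gamma s)}$ | $N^2$ |
| Dataset only | $N^{1+\gamma}+N^{\gamma+\kappa}$ | $N^2$ |
| Both (attained up to logarithms) | $N^\beta+N^{\kappa(1+\gamma s)}$ | $N^{3/2}$ |

The first row includes full-data versions of annealed importance sampling, nested sampling and Bayesian quadrature, with any kernel or acquisition rule. Even for $\gamma=0$, these need at least of order $N^\kappa$ passes through the data in the worst case.

## 5 PRACTICAL CONSIDERATIONS

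Theorem 2 counts only queries. Sampling from $\tilde E$ and computing its prior mass require none, but $\tilde E$ may be a very thin neighbourhood of a singular set. The next result shows that no large cost is hidden there.

We assign unit cost to arithmetic, comparisons, elementary functions and uniform random numbers. We do the same for finding the real roots of a univariate polynomial whose degree is bounded in terms of $d$ and $r$.

**Proposition 5.** *If $\Pi$ is uniform, a variant of the estimator satisfies Theorem 2 and uses $O(1)$ operations per query, together with at most $(G+\varepsilon^{-2})\log^C(N/\varepsilon)$ further operations.*

The proof is in Appendix A.4. In the range of Theorem 3 we have $\varepsilon^{-2}\le G$, so the total running time obeys the bound of Theorem 2.

The constants in our proofs are large and grow exponentially with $\lambda$. The estimator also needs valid values of $r$, $\lambda$ and $B$. Finally, our cost model charges for each observation separately. If one solver run serves all observations, item 2 of Theorem 3 no longer counts solver runs, although items 1 and 3 still do.

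## 6 EXAMPLES

**Models of Finite Smoothness.** Let $Y\sim\mathcal N(f(\theta_*),1)$ and consider the model $\mathcal N(f(\theta),1)$, for any $f\in C^r$. With $\delta=f(\theta)-f(\theta_*)$, we have $g_\theta(Y)=\delta^2/2-\delta(Y-f(\theta_*))$. It follows that $K=\delta^2/2$ and $\rho\asymp|\delta|$, and that A2–A4 hold. Assumption A5 restricts only the growth of $\Pi(|\delta|\le t)$, so the posterior can have any number of modes.

**Analytic Singular Models.** For well-specified analytic models, the assumptions follow from a moment condition.

**Proposition 6.** *Let $\ell(\theta,y)=\log p_\theta(y)$ for positive densities $p_\theta$ with laws $P_\theta$, and let $P=P_{\theta_*}$. Suppose that each $\ell(\cdot,y)$ extends holomorphically to a fixed complex neighbourhood $U$ of $\Omega$, and that $\bar\ell(y)=\sup_U|\ell(\cdot,y)|$ satisfies $\sup_\theta P_\theta[\bar\ell^4]<\infty$. Suppose also that (1) holds with $P[H^2]<\infty$, and that the prior density is bounded above and away from zero. Then, after enlarging $H$, A1–A5 hold for every $r$, with $B$ independent of $N$. If $K\not\equiv0$, one may take $\lambda$ to be the real log canonical threshold of $K$.*

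The proof is in Appendix A.5. The proposition covers Gaussian regression whenever the response is holomorphic and bounded on $U$, uniformly in the covariates. Examples are tanh networks with bounded inputs and linear compartment models observed over a bounded time. For these models the evidence can be computed to fixed accuracy at cost $O(N^\beta)$ when $\gamma\neq2$, without resolving their singularities.

## 7 CONCLUSION

We determined, up to logarithms, the cost of the model evidence when both the dataset size and the solver tolerance can be varied. Datasets of different sizes do give a polynomial gain, which answers the question left by Li et al. (2023). Once $r\ge d/2$, integrating the likelihood has the same order of cost as evaluating it once.

Three questions remain. The first is the optimal cost for $\varepsilon<N^{-d/(4r)}$, where surrogates should also help in Step 4. The second is adaptation to unknown $r$, $\lambda$ and $B$. The third is whether Gaussian process surrogates can give a practical version with calibrated uncertainty. We have not tested the estimator numerically.

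# Supplementary Material

## A PROOFS

The results are proved in the order in which they appear in the main text.

### A.1 Proof of Proposition 1

Write $H_I^2=n^{-1}\sum_{i\in I}H(Y_i)^2$. The estimator has mean $\sum_{i\in I}\ell_i^{h_q}(\theta)$. By (1), its bias is at most $nh_qH_I\le\zeta H_I$.

Since $|\ell_i^{h_k}-\ell_i^{h_{k-1}}|\le3h_kH(Y_i)$, the first bound in (2) shows that its variance is at most
$$\sum_{k=1}^q\frac{9n^2h_k^2H_I^2}{n_{k,q}}\le9\zeta^2H_I^2\,n\,4^{1-q}\le36\zeta^2H_I^2.$$
The cost is at most $h_0^{-\gamma}(n+2\sum_kn_{k,q}2^{\gamma k})$. The second bound in (2) and $2^q\le2\sqrt n$ complete the proof. ∎

### A.2 Proof of Theorem 2

We analyse the algorithm without its budget, and impose the budget at the end. Throughout, $N$ is sufficiently large.

**Lemma 7.** *With probability at least $0.98$, the following hold for all $\theta,\theta'\in\Omega$ and $u>0$:*
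$$|\tilde D-D|\le\eta,\qquad|D_u-D|\le u,$$
$$\tfrac12\rho(\theta)-\rho(\theta')-\tau\le D(\theta,\theta')\le2\rho(\theta)+2\rho(\theta')+\tau.\tag{3}$$

*Proof.* By Markov's inequality and a union bound, every block average of $H(Y_i)^2$ is at most $\bar H^2$ with probability at least $0.99$. On this event, changing each difference $\ell_i(\theta)-\ell_i(\theta')$ by at most $xH(Y_i)$ changes $D$ by at most $x\bar H$. This proves the first two bounds.

Fix $\theta,\theta'$. Let $X=(g_\theta(Y)-g_{\theta'}(Y))^2$ and $\sigma^2=\mathbb EX$, so that
$$|\rho(\theta)-\rho(\theta')|\le\sigma\le\rho(\theta)+\rho(\theta').$$
Each block average of $X$ exceeds $4\sigma^2$ with probability at most $1/4$. Hence $\mathbb P(D>2\sigma)\le4^{-b}$.

The lower bound in (3) is trivial if $\rho(\theta)\le2\rho(\theta')$. Otherwise A3 gives $\mathbb EX^2\le(3B\sigma)^4$. Since $X\ge0$, we have $\mathbb Ee^{-xX}\le\exp(-x\sigma^2+x^2\mathbb EX^2/2)$ for $x\ge0$. Chernoff's bound then gives $\mathbb P(D<\sigma/2)\le be^{-cb}$. Thus, for a fixed pair, (3) holds without the terms $\tau$, except with probability $4^{-b}+be^{-cb}$.

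By A1, there is a grid of at most $N^C$ points such that rounding to the grid changes $\ell(\cdot,y)$ by at most $H(y)/N$. For large $A_0$, a union bound covers all pairs of grid points with probability at least $0.99$. Rounding changes $D$ by at most $2\bar H/N$ and $\rho$ by at most $B/N$. Since $(2\bar H+4B)/N\le\tau$, (3) follows. ∎

**Lemma 8.** *On the event of Lemma 7, let $\tau\le t\le2B$ and $\rho(\theta')\le t$. Then*
$$\mathcal B(t)\subset E(\theta',t)\subset\mathcal B(18t),\qquad E(\theta',t)\subset E(\theta',2t).$$
*One draw from $E(\theta',t)$ has expected cost at most $(\log N)^C(N^{\gamma/2}+\varepsilon^2G^{1+\gamma s})$. Its expected number of proposals is at most $(\log N)^C(1+\varepsilon^2G)$.*

*Proof.* If $\rho(\theta)\le t$, then $D\le5t$ by (3). So $\theta$ lies in $\tilde E$ and passes every test. If $\theta$ passes test $u$, then $D\le7u$, and (3) gives $\rho(\theta)\le18u$. In particular, passing test $t$ implies $D_u\le7t+u\le6u$ for every $u\ge2t$. This proves the inclusions.

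Points of $\tilde E$ have $D\le5t+2\eta$, and hence $\rho\le18\max\{t,\eta\}$. It follows that a proposal reaches test $u$ only if it lies in $\mathcal B(36u)$. By Wald's identity and A5, the expected number of times that test $u$ is run during one draw is at most
$$V(36u)/V(t)\le C(u/t)^{2\lambda}.$$

Test $u$ costs at most $Cb^2(\bar H/u)^\gamma$, and there are $O(\log N)$ tests. The function $(u/t)^{2\lambda}u^{-\gamma}$ is monotone in $u$. It is at most $N^{\gamma/2}$ at $u=t$, and at most $(N\eta^2)^\lambda\eta^{-\gamma}$ at $u=\eta$. The cost bound now follows from the identity $(NG^{-2s})^\lambda=\varepsilon^2G$. The number of proposals equals the number of runs of the first test, which gives the last claim. ∎

**Lemma 9.** *Given pilot data in the event of Lemma 7, with probability at least $0.98$ we have $\rho(\theta_l)\le t_l$ for all $l\le L$. Moreover, $\sum_lN_l\le N/2$ and $\sum_l(L-l+1)N_l\le CN$.*

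*Proof.* We have $\rho(\theta_0)\le2B=t_0$. Suppose that $\rho(\theta_{l-1})\le t_{l-1}$. By Lemma 8, all candidates at level $l$ lie in $\mathcal B(36t_l)$.

Call a candidate *good* if $\rho\le t_l/(2B)$. Provided that $A_3\ge2B$, each is good with probability at least
$$\frac{V(t_l/(2B))}{V(36t_l)}\ge p_*:=B^{-1}(72B)^{-2\lambda}.$$
So there is no good candidate with probability at most $e^{-p_*A_1v}$.

The batch $I$ is independent of the candidates. For a candidate $\theta$, put
$$\hat K(\theta)=N_l^{-1}\big(\Lambda_I(\theta_*)-\hat\Lambda^1_I(\theta)\big).$$
The algorithm minimises $\hat K$ over the candidates. By Proposition 1 and $N_l\ge t_l^{-2}$,
$$\mathbb E(\hat K-K)^2\le\frac{2(36t_l)^2}{N_l}+\frac{74B^2}{N_l^2}\le\frac{Ct_l^2}{N_l}.$$
By Chebyshev's inequality, all candidates have $|\hat K-K|\le t_l^2/(4B)$, except with probability $CA_1/(A_2v^2)$.

In that case A2 gives $\hat K\le t_l^2/(2B)$ for a good candidate, and $\hat K>3t_l^2/(4B)$ for any candidate with $\rho>t_l$. Hence $\rho(\theta_l)\le t_l$. Choose $A_1$ and then $A_2$ so that each of the two failure probabilities sums over $v\ge1$ to at most $0.01$.

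Finally, $N_l\le1+A_2A_3^{-2}v^34^{1-v}N$ and $L=O(\log N)$. Taking $A_3$ large gives both bounds on the batch sizes. ∎

*Proof of Theorem 2.* Since $b^2\le N/2$, Lemma 9 shows that there are enough observations for the pilot and all the batches.

*Bounds on the likelihood.* Apply Markov's inequality to A4 at $t=2^j\tau$, allowing failure probability $2^{-j/2}/400$ for each $j\ge0$. With probability at least $0.99$, for all $\theta$,
$$|\Lambda(\theta_*)-\Lambda(\theta)-NK(\theta)|\le C\big(1+\sqrt N\rho(\theta)\big)^{3/2}.$$
Together with A2 and Young's inequality, this gives
$$-C-2BN\rho(\theta)^2\le\Lambda(\theta)-\Lambda(\theta_*)\le C-\frac{N\rho(\theta)^2}{2B}.\tag{4}$$
Integrating over $\mathcal B(\tau)$ yields
$$Z\ge c\,V(\tau)e^{\Lambda(\theta_*)}.\tag{5}$$

With probability at least $0.99$ we have $N^{-1}\sum_iH(Y_i)^2\le100B^2$. Given this, Proposition 1 shows that $|R-\Lambda(\theta_L)|\le C$ with probability at least $0.99$.

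These events and those of Lemmas 7 and 9 hold together with probability at least $0.93$. Condition on data, $\theta_L$ and $R$ for which they hold. Since $\rho(\theta_L)\le t_L<2A_3\tau$, (4) gives $|R-\Lambda(\theta_*)|\le C$.

*One replicate.* By Lemma 8, the sets $E_j$ increase and $E_L=\Omega$. If $j\ge1$ and $\theta\notin E_{j-1}$, then $\rho(\theta)>2^{j-1}\tau$. For large $A_4$, (4) therefore gives $\Lambda\le U_j$ on $E_j\setminus E_{j-1}$, for every $j\ge0$.

Given $j$, the point $\theta$ has law $\Pi(\cdot\mid E_j)$ and is independent of $T$. With $p=\Pi(E_j)/\Pi(\tilde E_j)$, we have $\mathbb P(T=n)=\binom{n-1}2p^3(1-p)^{n-3}$. Summing over $n$ gives
$$\mathbb E\frac2{T-1}=p,\qquad\mathbb E\frac4{(T-1)^2}\le2p^2.$$
Let $W$ be defined like $W^k$, with the exact value $\Lambda(\theta)$ in place of its estimate. Then
$$\mathbb EW=\sum_j\int_{E_j\setminus E_{j-1}}e^\Lambda\,d\Pi=Z.$$

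Put $X=2\,\Pi(\tilde E_j)e^{U_j}/(p_j(T-1))$. We have $p_j\ge2^{-j-1}$, and $\Pi(E_j)\le C4^{\lambda j}V(\tau)$ by Lemma 8 and A5. Using (5),
$$\mathbb EX^2\le\sum_j2^{j+2}\,\Pi(E_j)^2e^{2U_j}\le CZ^2\sum_j2^j16^{\lambda j}e^{-4^j/(4B)}\le CZ^2.$$
The map $x\mapsto e^{\min\{x,U_j\}}$ has Lipschitz constant $e^{U_j}$. Hence $0\le W\le X$ and $|W^k-W|\le X\,|\hat\Lambda^{2^{-k}}(\theta)-\Lambda(\theta)|$. Applying Proposition 1 conditionally on $(j,T,\theta)$ gives
$$\mathbb EW^2\le CZ^2,\qquad\mathbb E(W^k-W)^2\le C4^{-k}Z^2.$$

*Accuracy.* It follows that the bias of $\hat Z$ is at most $C2^{-m}Z$. By (2), its variance is at most
$$CZ^2\sum_k4^{-k}/n_{k,m}\le C4^{-m}Z^2.$$
For large $A_5$, Markov's inequality gives $|\hat Z-Z|\le\varepsilon Z$ with conditional probability at least $0.99$.

*Cost.* We count the cost up to the first failure, if any, of the conclusions of Lemmas 7 and 9. There are four contributions.

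- The surrogates cost at most $Cb^2G^{1+\gamma s}$.
- There are $O(\log^2N+\varepsilon^{-2})$ draws, whose expected costs are bounded by Lemma 8. Each check of membership in $E_{j-1}$ costs at most $(\log N)^CN^{\gamma/2}$. Together these cost at most $(\log N)^C(G^{1+\gamma s}+N^{\gamma/2}\varepsilon^{-2})$ in expectation.
- The estimates in Step 3 cost at most $C\sum_l(L-l+1)N_l^\beta\le CN^\beta$, by Lemma 9 and $\beta\ge1$.
- The estimates in Step 4 cost at most $CN^\beta\sum_kn_{k,m}2^{\gamma k}\le CN^\beta\varepsilon^{-\max\{2,\gamma\}}$.

The last bound is $CN^{1+\gamma/2}\varepsilon^{-2}$ for $\gamma<2$ and $C(N/\varepsilon)^\gamma$ for $\gamma>2$. For $\gamma=2$, Proposition 1 and (2) contribute three logarithms each. A budget of 100 times this bound on the expected cost is exceeded with probability at most $0.01$. The total failure probability is at most $0.09$. ∎

### A.3 Proof of Theorem 3

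The restriction on $\varepsilon$ implies $\varepsilon^{-2}\le G\le N^{1/(2s)}$. Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. When $\Omega$ is divided into $M$ equal cubes, let $\phi_k$ be the rescaled copy of $\phi$ on cell $k$. Then
$$\Big\|\sum_ka_k\phi_k\Big\|_{C^r}\le CM^s\max_k|a_k|.\tag{6}$$
Constants in this section depend only on $(d,r,\lambda)$.

**Item 1.** Let $M\asymp G$ be the smallest $d$th power of an even integer with $M\ge8G$. Put $a=M^{-s}$, so that $c\tau\le a\le G^{-s}$. For heights $u_k\in[0,a]$, define
$$f=a-\sum_{k=0}^{M-1}(a-u_k)\phi_k,\qquad\ell(\theta,y)=yf(\theta)-\tfrac12f(\theta)^2,\qquad Y\sim\mathcal N(0,1).$$
This is the log-density of $\mathcal N(f(\theta),1)$ relative to $\mathcal N(0,1)$. The solver returns $ya-a^2/2$ if $h\ge a$, and the exact value otherwise.

For $k<M/2$, fix $u_k=a(2k/M)^{1/(2\lambda)}$. Each remaining height is independently $0$ with probability $p$, and $a$ otherwise. Let $S$ count these random zeros. We compare the two values
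$$p^{(0)}=2\varepsilon^{-2}/M\le1/4,\qquad p^{(1)}=(1+A\varepsilon)p^{(0)},$$
where $A\ge20$ is chosen below and $\varepsilon_0\le1/A$. Call the instance *typical* if $|S-\mathbb ES|\le20/\varepsilon$. Under either value this has probability at least $0.995$, and it implies $S\le3\varepsilon^{-2}$.

*Typical instances satisfy the assumptions.* Take $\theta_*$ to be a zero of $f$ in cell $0$. Then $K=f^2/2$ and $f\le\rho\le2f$. By (6) and the calculation in Section 6, (1) and A1–A4 hold with $H(y)=C(1+|y|)$ and $B$ large.

The number of fixed heights at most $t$ lies between $\frac M2\min\{1,(t/a)^{2\lambda}\}$ and this quantity plus one. On cell $k$ we have $f\ge u_k$, with equality on at least a fraction $2^{-d}$ of the cell. Also $M(\tau/a)^{2\lambda}\asymp\varepsilon^{-2}$. A typical instance therefore has
$$\Pi(f\le t)\asymp\min\{1,(t/a)^{2\lambda}\}\qquad\text{for }t\ge\tau/2,\tag{7}$$
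which gives A5.

*An accurate estimate distinguishes the two values of $p$.* Let $\xi=N^{-1/2}\sum_iY_i$. Then
$$Z=\Pi\big[e^{\sqrt N\xi f-Nf^2/2}\big]=Z_0(\xi)+S\,z(\xi)$$
for functions $Z_0$ and $z$ that do not depend on the random heights. If $\xi\le0$, the integrand is decreasing in $f\ge0$, so
$$z(\xi)\ge2^{-d}M^{-1}\big(1-e^{-Na^2/2}\big)\ge c/M.$$
For $\xi\le0$ and a typical instance, summing (7) over $t=2^j\tau$ also gives $Z\le C\varepsilon^{-2}/M$.

Put $\hat S=(\hat Z-Z_0(\xi))/z(\xi)$ when $\xi\le0$. For a typical instance, $|\hat Z-Z|\le\varepsilon Z$ then implies $|\hat S-S|\le C_1/\varepsilon$, where $C_1$ does not depend on $A$. Take $A=2C_1+41$. The event
$$\{\xi\le0,\ \hat S>\varepsilon^{-2}+A/(2\varepsilon)\}$$
has probability at most $0.105$ under $p^{(0)}$, and at least $0.395$ under $p^{(1)}$.

*Few cells do not distinguish them.* Suppose that, on every admissible instance, the algorithm almost surely queries at most $n$ cells with tolerance below $a$. By truncation, we may assume this on all instances. Reveal to it the data and the height of each such cell. Its other queries give no further information.

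By the chain rule, the Kullback–Leibler divergence between the two laws of the revealed information is at most
$$n\,\frac{(p^{(1)}-p^{(0)})^2}{p^{(0)}(1-p^{(0)})}\le\frac{3A^2n}M.$$
Their total variation distance is at least $0.29$. Pinsker's inequality gives $n\ge cM\ge cG$.

**Item 2.** Now let $M$ be the largest $d$th power not exceeding $c_1\varepsilon^{-2}/\log(1/\varepsilon)$, for a small $c_1\le1$. For small $\varepsilon_0$, we have $\tau\le M^{-s}$ and $\mu:=(\log M)^{-1/2}\le1/2$. Let $Y\sim\mathcal N(0,I_M)$ and
$$\ell(\theta,y)=\sum_k\Big(\mu\tau\phi_k(\theta)y_k-\tfrac12\mu^2\tau^2\phi_k(\theta)^2\Big).$$
The solver returns $0$ if $h\ge\tau$, and the exact value otherwise.

Take $\theta_*$ to be a corner of $\Omega$, and $H(y)=C(1+\mu\max_k|y_k|)$. Since $\mathbb E\max_kY_k^2\le C\log M$, conditions (1), A1 and A4 hold. Assumptions A2 and A3 hold as in item 1, and A5 holds because $\rho\le\tau$ everywhere.

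With $\xi_k=N^{-1/2}\sum_iY_{ik}$, we have
$$Z=\frac1M\sum_k\psi(\xi_k),\qquad\psi(x)=\int_{[0,1]^d}e^{\mu\phi x-\mu^2\phi^2/2},\qquad\mathbb EZ=1.$$
Suppose that at most $NM/4$ queries have tolerance below $\tau$. Each depends on at most one entry $Y_{ik}$, which we reveal.

Given the revealed entries and the algorithm's randomness, the $\xi_k$ are independent Gaussians, with some means $m_k$ and variances $v_k\le1$. At least $M/2$ of them have $v_k\ge1/2$. Since $\mathbb E\sum_km_k^2\le M$, with probability at least $3/4$ no more than $M/4$ of them have $|m_k|>4$. In that case, at least $M/4$ indices have both $v_k\ge1/2$ and $|m_k|\le4$.

We have $c\mu e^{-|x|}\le\psi'(x)\le\mu e^{|x|}$. For each of these indices, $\psi(\xi_k)$ therefore has conditional variance at least $c\mu^2$ and third absolute central moment at most $C\mu^3$. Apply the Berry–Esseen theorem to their sum, conditioning also on the other indices. It shows that $MZ$ lies in any given interval of length $w$ with conditional probability at most $C(1+w/\mu)/\sqrt M$.

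If $Z\le4$ and $|\hat Z-Z|\le\varepsilon Z$, then $MZ$ is within $4\varepsilon M$ of $M\hat Z$. Since $\mathbb P(Z>4)\le1/4$, the algorithm succeeds with probability at most
$$\tfrac12+C\big(\varepsilon\sqrt{M\log M}+M^{-1/2}\big).$$
This is below $9/10$ if first $c_1$ and then $\varepsilon_0$ are small enough. So more than $NM/4$ queries with tolerance below $\tau$ are needed.

**Item 3.** Let $x=3\varepsilon/N$. Compare the constant models that are uniform on $[0,1]$ and on $[0,e^x]$, each with data drawn from itself. They have $\ell\equiv0$ and $\ell\equiv-x$, and both satisfy A1–A5. Both solvers may return $0$ whenever $h\ge x$.

The two evidences are $1$ and $e^{-3\varepsilon}$. Since $(1+\varepsilon)e^{-3\varepsilon}<1-\varepsilon$, no output is accurate for both. A query with $h<x$ is therefore needed. ∎

### A.4 Proof of Proposition 5

Each proposal set $\tilde E$ is a union of $O(bG)$ sets $S$, one for each block and interpolation cube. Each $S$ is the part of a cube where a polynomial of bounded degree is nonpositive. We cut it into pieces that are easy to sample.

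Fix an integer $\bar k$ and $\mathbf k\in\{0,\dots,\bar k\}^d$, and put $S^d=S$. For $j=d,\dots,1$, let $w_j(x_1,\dots,x_{j-1})$ be the length of the fibre of $S^j$ in its last coordinate, and define
$$S^{j-1}=\{2^{-k_j-1}<w_j\le2^{-k_j}\}.$$
The piece $S_{\mathbf k}$ consists of those $x$ with $(x_1,\dots,x_j)\in S^j$ for all $j=0,\dots,d$. Here $S^0$ is either empty or a single point.

The pieces of $S$ are disjoint, since $x$ determines $k_d,k_{d-1},\dots$ in turn. By Fubini's theorem, a nonempty piece has volume between $2^{-|\mathbf k|-d}$ and $2^{-|\mathbf k|}$, where $|\mathbf k|=\sum_jk_j$. A point of $S$ outside all pieces lies, at some stage, in a fibre of length at most $2^{-\bar k-1}$. Such points have total volume at most $d(\bar k+1)^d2^{-\bar k}$.

The fibres of a semialgebraic family are unions of boundedly many intervals with semialgebraic endpoints, so their lengths are semialgebraic. By induction, each $S^j$ belongs to a fixed semialgebraic family, parametrised by the cube, the polynomial coefficients and the numbers $2^{-k_j}$. Quantifier elimination describes these families by fixed finite lists of polynomials (Basu et al., 2006). Emptiness and fibres can thus be computed in $O(1)$ operations.

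Let $\Gamma$ be the sum of $2^{-|\mathbf k|}$ over all nonempty pieces of all the sets $S$. Then $\Gamma\le2^db\,\Pi(\tilde E)$. One trial proceeds as follows.

1. Choose a piece with probability $2^{-|\mathbf k|}/\Gamma$.
2. For $j=1,\dots,d$, draw $x_j$ uniformly from its fibre in $S^j$. Continue with probability $2^{k_j}w_j$, and otherwise reject.
3. Reject if $x$ also satisfies the inequality of an earlier block.

The output has subprobability density $1/\Gamma$ on $\tilde E\setminus\mathcal R$, for an exceptional set $\mathcal R$. Assumption A5 gives $V(\tau)\ge cN^{-\lambda}$. Taking $\bar k=\lceil C\log(N/\varepsilon)\rceil$ therefore ensures that $\Pi(\mathcal R)\le2^{-m}V(\tau)$.

Use these trials as the proposals, counting rejected trials in $T$, and replace $\Pi(\tilde E_j)$ by the corresponding $\Gamma$. In Appendix A.2, the lower bounds on the masses of $E$ and of the set of good candidates fall by at most a half. The second moment bounds remain valid. By (5), the mean of $W$ changes by at most
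$$2^{-m}V(\tau)\sum_je^{U_j}\le C2^{-m}Z.$$
The accuracy and query bounds therefore persist, with larger tuning constants.

There are $O(\log N)$ proposal sets, so listing their pieces takes $G\log^C(N/\varepsilon)$ operations. Each trial takes $\log^C(N/\varepsilon)$ operations. By Lemma 8, the expected number of trials before any failure is at most $(G+\varepsilon^{-2})(\log N)^C$. Stopping at 100 times this number adds at most $0.01$ to the failure probability, which is then at most $0.1$. ∎

### A.5 Proof of Proposition 6

In this section, constants may depend on the model and the prior. Cauchy's estimates give A1. Shrink $U$ so that it is bounded, convex and invariant under conjugation.

Let $\mathcal H$ be the real Hilbert space of square-integrable holomorphic functions on $U$ that are real on $\Omega$. Then $\ell(\cdot,Y)$ is a random element of $\mathcal H$ with norm at most $C\bar\ell(Y)$. Let $e_j$ be the orthonormal eigenfunctions of its second-moment operator that have eigenvalues $\nu_j>0$, and let $\mathcal A$ be their closed span. Then $\ell(\cdot,Y)\in\mathcal A$ almost surely, and
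$$\rho(\theta)^2=\sum_j\nu_j\big(e_j(\theta)-e_j(\theta_*)\big)^2.$$
We claim that
$$|F(\theta)-F(\theta_*)|\le C\|F\|_{\mathcal H}\,\rho(\theta)\qquad\text{for all }F\in\mathcal A,\ \theta\in\Omega.\tag{8}$$
This plays the role of Watanabe's standard form of the log-likelihood ratio.

Fix $\theta'\in\Omega$. The local ring of analytic germs at $\theta'$ is Noetherian. Hence the ideal $\mathcal I$ generated by the functions $e_j-e_j(\theta_*)$ is generated by finitely many of them. Let $\mathfrak m$ be the maximal ideal.

Convergence in $\mathcal H$ implies convergence of Taylor coefficients, and subspaces of finite-dimensional spaces are closed. So, for $F\in\mathcal A$, the germ of $F-F(\theta_*)$ lies in $\mathcal I+\mathfrak m^n$ for every $n$. By Krull's intersection theorem it lies in $\mathcal I$. Consequently, for some integer $n$,
$$|F(\theta)-F(\theta_*)|\le n\rho(\theta)\quad\text{for all }\theta\in\Omega\text{ with }\|\theta-\theta'\|\le1/n.$$
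For each $n$, the functions with this property form a closed, convex and symmetric subset of $\mathcal A$. By Baire's theorem, one of these subsets contains a ball about zero. Compactness of $\Omega$ now gives (8).

Applying (8) to $\ell(\cdot,Y)$ gives $|g_\theta|\le C\bar\ell\,\rho(\theta)$ almost surely, which proves A3. Applying it to $N^{-1/2}\sum_i(\ell_i-\mathbb E\ell_i)$, whose expected squared norm is bounded, proves A4.

Since $P[e^{-g_\theta}]=1$, we have $K(\theta)=P[g_\theta+e^{-g_\theta}-1]$. Taylor's theorem gives
$$\tfrac12x^2e^{-|x|}\le x+e^{-x}-1\le\tfrac12x^2(1+e^{-x}).$$
The upper bound yields $K\le\frac12(P+P_\theta)[g_\theta^2]\le C\rho^2$. For the lower bound, use $|g_\theta|\le C\bar\ell\rho$ to choose $A$, independent of $\theta$, with $P[g_\theta^2\mathbf 1\{\bar\ell>A\}]\le\rho^2/2$. Since $|g_\theta|\le2\bar\ell$, we obtain $K\ge e^{-2A}\rho^2/4$. This proves A2.

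If $K\equiv0$, A5 is trivial. Otherwise $\rho^2$ is a nonzero, nonnegative analytic function near $\Omega$ that vanishes at $\theta_*$. For such a function, the volume of $\{\rho^2\le x\}\cap\Omega$ is of order $x^\lambda(\log1/x)^{\nu-1}$ as $x\to0$, where $\lambda>0$ is its real log canonical threshold and $\nu\ge1$ is an integer (Watanabe, 2009, Section 7.1). By A2, $K$ has the same threshold. Hence $V(t)\asymp t^{2\lambda}(\log1/t)^{\nu-1}$ for small $t$. The logarithmic factor is nonincreasing in $t$, so A5 follows. ∎
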